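# How large can the basin of attraction to perfect reconstruction be? Sharp limits near the minimal measurement rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the reconstruction of a Bernoulli–Gaussian signal of density $\rho$ from $\alpha N$ Gaussian measurements, starting from a guess that is generated componentwise and independently of the matrix. Sakata and Obuchi observed that the basin of attraction of approximate message passing (AMP) shrinks under the SCAD and MCP penalties, and proposed designing penalties that avoid this. We determine how much of the shrinkage is avoidable when $N\to\infty$ and then $\delta=\alpha-\rho\to0$ at fixed $\rho$.

Put $L=\log(1/\delta)$ and measure the basin in mean squared error. To leading order, no penalty common to all components gives AMP a basin larger than $9\pi\delta^2/(16\rho L^3)$, under any control of its parameters. MCP attains this value, and SCAD with fixed shape parameter $a$ attains the fraction $((a-1)/(a+2))^2$. A modification of MCP that retains the guess enlarges the basin to $9\pi\delta/(4L^3)$. This is optimal among first-order methods whose number of steps does not grow with $N$.

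We also find the optimal basin over all estimators whose noise sensitivity is at most $K$ times that of least squares on the true support. For $1<K\le9$, the modified algorithm attains it. Under the same noise requirement, no matrix of bounded norm has a basin larger than $O(\delta/L)$.

## 1. Introduction

Compressed sensing seeks a sparse vector $\boldsymbol x^0\in\mathbb R^N$ from $M<N$ measurements $\boldsymbol y=A\boldsymbol x^0$ [1,2]. If a fraction $\rho$ of the components is nonzero and continuously distributed, exhaustive search succeeds once $\alpha=M/N$ exceeds $\rho$. Minimization of the $\ell_1$ norm needs a strictly larger rate. Nonconvex penalties, such as the smoothly clipped absolute deviation (SCAD) [3] and the minimax concave penalty (MCP) [4], are candidates for closing this gap.

Sakata and Obuchi [5] found that these two penalties can make perfect reconstruction locally stable at any $\alpha>\rho$. They also found that AMP [6] then reaches it only from very accurate initial conditions. They measured the basin of attraction by the largest initial mean squared error (MSE) that still leads to success. They concluded by proposing the design of penalties whose basin does not shrink, and the study of more general matrices.

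Zheng et al. [7] analysed the role of initialization for $\ell_p$ penalties. Later studies considered replica symmetry breaking [8] and adaptive log-sum penalties [9] as ways to improve reconstruction from an uninformative start. Bayes-optimal AMP is known to fail from such a start near $\alpha=\rho$ [10], while spatially coupled matrices remove this failure [10,11]. Finite noise sensitivity is possible at every $\alpha>\rho$ [11,12]. To our knowledge, the largest achievable basin has not been determined.

We determine it as $\delta=\alpha-\rho\to0$, for Gaussian amplitudes of unit variance and guesses independent of $A$. Two scales appear:

$$
\varepsilon_{\rm P}=\frac{9\pi\,\delta^2}{16\rho L^3},\qquad
\varepsilon_{\rm A}=\frac{9\pi\,\delta}{4L^3},\qquad L=\log\frac1\delta. \tag{1}
$$

The results are listed below. The first four rows concern Gaussian matrices and are exact up to a factor $1+o(1)$.

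| Class of methods | Largest basin |
|---|---|
| AMP with any penalty common to all components, under any control | $\varepsilon_{\rm P}$, attained by MCP |
| AMP with SCAD at fixed $a$ | $\left(\frac{a-1}{a+2}\right)^2\varepsilon_{\rm P}$ |
| First-order methods | $\varepsilon_{\rm A}$ |
| All estimators with $K$ times the oracle noise sensitivity | $B(K)\,\varepsilon_{\rm A}$ |
| The same, for any matrix of bounded norm | $O(\delta/L)$ |

The function $B$ is given by a scalar variational problem. It equals $1-1/K$ for $1<K\le9$ and grows like $\frac14\log K$.

Thus a new penalty cannot improve on MCP to leading order. Keeping the initial guess in memory gains the diverging factor $4\rho/\delta$. The reason is that, at effective noise level $\tau$, missed small components add a term of order $\tau^3$ to the MSE, up to logarithms. A guess of error $\varepsilon$ subtracts a term of order $\tau^4/\varepsilon$. Progress requires the difference to stay below $\delta\tau^2$, which holds at every $\tau$ when $\varepsilon\lesssim\delta$.

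The idea of using an earlier estimate inside AMP is known; see Wang and Liang [13] and Ma et al. [14]. What is new here is its effect on the basin, an estimator that attains the optimal constant for every law of the guess, and the matching limits. The proofs use three published results, stated where needed: state evolution [15,16], the first-order lower bound of Celentano, Montanari and Wu [17], and the rigorous replica formula [18].

Section 2 fixes the setting. Section 3 treats penalties, and Section 4 introduces the anchored algorithm. Sections 5 and 6 give the limits for arbitrary estimators and general matrices. Section 7 discusses the results.

## 2. Definition of the model and state evolution

Fix $\rho\in(0,1)$. The components of $\boldsymbol x^0$ are independent copies of a variable $x$ that is zero with probability $1-\rho$ and standard Gaussian otherwise. Except in Section 6, the entries of $A$ are independent $\mathcal N(0,1/N)$ variables. We take $M/N\to\alpha=\rho+\delta$ and observe

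$$
\boldsymbol y=A\boldsymbol x^0+\sqrt\Delta\,\boldsymbol\xi,
$$

where $\boldsymbol\xi$ is standard Gaussian. The setting of [5] is $\Delta=0$.

A *guess of error at most $\varepsilon$* is a vector $\tilde{\boldsymbol x}$ such that the pairs $(x_i^0,\tilde x_i)$ are i.i.d., independent of $(A,\boldsymbol\xi)$, and satisfy $E(\tilde x-x)^2\le\varepsilon$. Their joint law is otherwise arbitrary. The MSE of an estimate is $N^{-1}E\|\hat{\boldsymbol x}-\boldsymbol x^0\|^2$.

The limit $N\to\infty$ is taken first. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to the subsequent limit $\delta\to0$. We write $g$ for an independent standard Gaussian variable and set

$$
Q(t)=P(|g|>t),\qquad p=(2\pi)^{-1/2},\qquad t_0=\sqrt{2L},\qquad c=\tfrac23\rho p\,t_0^3.
$$

Then $\varepsilon_{\rm P}=\rho\delta^2/c^2$ and $\varepsilon_{\rm A}=4\rho^2\delta/c^2$.

### 2.1. Approximate message passing

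Start from $\boldsymbol x^{(0)}=\tilde{\boldsymbol x}$ and $\boldsymbol r^{(0)}=\boldsymbol y-A\tilde{\boldsymbol x}$. Given scalar estimators $\eta_n$, applied componentwise, AMP iterates

$$
\begin{aligned}
\boldsymbol x^{(n+1)}&=\eta_n\big(\boldsymbol x^{(n)}+\alpha^{-1}A^{\mathsf T}\boldsymbol r^{(n)},\ \tilde{\boldsymbol x}\big),\\
\boldsymbol r^{(n+1)}&=\boldsymbol y-A\boldsymbol x^{(n+1)}+\alpha^{-1}D_n\boldsymbol r^{(n)}.
\end{aligned} \tag{2}
$$

Its state evolution (SE) starts from $\varepsilon^{(0)}=E(\tilde x-x)^2$ and reads

$$
\alpha\tau_n^2=\Delta+\varepsilon^{(n)},\qquad
\varepsilon^{(n+1)}=E\big(\eta_n(x+\tau_ng,\tilde x)-x\big)^2, \tag{3}
$$

with $D_n=E\,\partial_1\eta_n(x+\tau_ng,\tilde x)$.

For Lipschitz $\eta_n$ and fixed $n$, the quantity $N^{-1}\|\boldsymbol x^{(n)}-\boldsymbol x^0\|^2$ converges in probability to $\varepsilon^{(n)}$ [15,16]. It also converges in mean, since the Lipschitz bounds and the moments of $\|A\|$ give uniform integrability.

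A penalty $J$ common to all components gives the estimator

$$
\eta(w)=\arg\min_{x'}\Big\{\frac{(x'-w)^2}{2s}+J(x')\Big\}, \tag{4}
$$

which does not depend on $\tilde x$. In [5], $s=V/\alpha$ evolves by

$$
s_{n+1}=s_nD_n/\alpha. \tag{5}
$$

The basin of [5] consists of the initial points $(V,\varepsilon)$ from which (3) and (5), at $\Delta=0$, remain well defined and converge to $(0,0)$. Its size $\varepsilon_{\max}$ is the supremum of $\varepsilon$ over this set.

### 2.2. Smallest error of a scalar estimator

Let $\mathcal M(\tau)$ be the minimum MSE for estimating $x$ from $x+\tau g$. Let $\mathcal M_z(\tau)$ be the same quantity when side information $z$ is also given. Both are nondecreasing in $\tau$.

**Lemma 1.** *As $\tau\to0$,*

$$
f(\tau):=\frac{\mathcal M(\tau)}{\tau^2}-\rho=(1+o(1))\,\tfrac23\rho p\,\tau\Big(2\log\frac1\tau\Big)^{3/2}.
$$

*In particular, $f(\tau)=(1+o(1))c\tau$ when $\tau$ is of order $\delta/c$.*

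The leading term $\rho\tau^2$ of $\mathcal M$ is well known [12]. The correction comes from components below the detection threshold, as in the classical theory of sparse means [19].

*Proof.* Let $f_0$ be $1-\rho$ times the $\mathcal N(0,\tau^2)$ density, and let $f_1$ be $\rho$ times the $\mathcal N(0,1+\tau^2)$ density. Splitting the posterior variance according to whether $x=0$ gives

$$
\mathcal M(\tau)=\frac{\rho\tau^2}{1+\tau^2}+\frac1{(1+\tau^2)^2}\int w^2\frac{f_0f_1}{f_0+f_1}\,dw.
$$

Substitute $w=y\tau\sqrt{2\log(1/\tau)}$, so that $f_0=(1-\rho)p\,\tau^{y^2-1}$. The ratio $f_0f_1/(f_0+f_1)$ tends to $\rho p$ for $|y|<1$ and to zero for $|y|>1$. For $\tau\le1/e$ it is at most $p\min(1,e^{1-y^2})$. Dominated convergence finishes the proof. ∎

## 3. Basin of attraction under nonconvex penalties

SCAD and MCP have parameters $\lambda>0$ and $a>1$. Their estimators are odd and are conveniently described by $d(w)=w-\eta(w)$ and $h=\lambda s$. In both cases $d(w)=w$ on $[0,h]$ and $d(w)=0$ beyond $a\lambda$.

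- For MCP, $d$ is linear on $[h,a\lambda]$. We set $s_{\max}=a$ and $\omega=1$.
- For SCAD, $d=h$ on $[h,h+\lambda]$ and $d$ is linear on $[h+\lambda,a\lambda]$. We set $s_{\max}=a-1$ and $\omega=(a-1)/(a+2)$.

As in [5], we require $0<s<s_{\max}$, so that (4) is strictly convex.

**Theorem 1.** *Let $\Delta=0$.*

1. *For any measurable estimators $\eta_n$ that do not depend on $\tilde x$, convergence of (3) to zero requires $\varepsilon^{(0)}\le(1+o(1))\varepsilon_{\rm P}$. The $o(1)$ is uniform over the estimators.*
2. *For SCAD or MCP with fixed $a$,*
$$
\sup_\lambda\varepsilon_{\max}(\lambda,a)=(\omega^2+o(1))\,\varepsilon_{\rm P}.
$$
*The upper bound also holds for arbitrary schedules of $\lambda_n$ and $s_n<s_{\max}$.*

At the value $a=3$ used in [5], SCAD therefore reaches $4/25$ of the optimal basin.

### 3.1. Arbitrary penalties

Fix $\zeta>0$ and put $\tau=(1+\zeta)\delta/c$. Lemma 1 gives $\mathcal M(\tau)>\alpha\tau^2$ for small $\delta$. If $\tau_n\ge\tau$, then

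$$
\alpha\tau_{n+1}^2\ge\mathcal M(\tau_n)\ge\mathcal M(\tau)>\alpha\tau^2.
$$

Hence a trajectory that reaches $[\tau,\infty)$ stays there. This proves part 1.

### 3.2. SCAD and MCP

Write $t=h/\tau$ and $k=(1-s/s_{\max})^{-1}$. Beyond the threshold $h$, the slope of $\eta$ lies in $[1,k]$. Direct integration gives

$$
\int_{\mathbb R}d(w)^2\,dw=\frac{2h^2\lambda s_{\max}}{3\omega}. \tag{6}
$$

Let $W\sim\mathcal N(0,1+\tau^2)$, and let $R$ be the MSE of $\eta$ divided by $\tau^2$. Gaussian integration by parts yields

$$
\begin{aligned}
R&=\rho(1-2\beta)+\frac{\rho\,Ed(W)^2+(1-\rho)E\eta(\tau g)^2}{\tau^2},\\
D&=\rho(1-\beta)+(1-\rho)E\eta'(\tau g),
\end{aligned} \tag{7}
$$

where $\beta=E[Wd(W)]/(1+\tau^2)\in[0,\min(1,h)]$.

**Upper bound.** Suppose that a trajectory with $\tau_0\ge(1+\zeta)\omega\delta/c$ converges to zero. Consider its first decreasing step. There $R<\alpha$, and Section 3.1 gives

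$$
(1+\zeta)\omega\delta/c\le\tau\le2\delta/c.
$$

Choose $q<1$ with $q^3(1+\zeta)>1$. Every value of $h$ leads to a contradiction.

- If $t\le qt_0$, then $h=o(\delta)$. Also $E\eta(\tau g)^2/\tau^2\ge E(|g|-qt_0)_+^2=\delta^{q^2+o(1)}$. Hence $R>\alpha$.
- If $h>\sqrt\tau$, then $Ed(W)^2\ge E[W^2;|W|\le\sqrt\tau]$, which is of order $\tau^{3/2}$. Hence $R\to\infty$.
- Otherwise $t>qt_0$ and $h\le\sqrt\tau$. At fixed $h$, the function $|d|$ is at least its limit as $\lambda\downarrow h/s_{\max}$. That limit is supported on an interval of length $O(h)=o(1)$. So (6) gives $Ed(W)^2\ge(1-o(1))\,2ph^3/(3\omega)$. The term $2\beta\le2t\tau$ is negligible beside $t^3\tau$, and therefore
$$
R-\rho\ge(1-o(1))\,q^3c\tau/\omega>\delta.
$$

This argument did not use (5), so it covers all schedules.

**Lower bound.** Fix $\zeta\in(0,1)$ and choose

$$
\lambda s_{\max}=(1-\zeta)\,\omega\delta t_0/c,\qquad \tau_0=(1-\zeta)^2\omega\delta/c.
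$$

Choose $s_0$ so that $Q(t)=\delta$ initially. We claim that the region

$$
\tau\le\tau_0,\qquad \delta L^{-1/2}\le Q(t)\le\delta L^{1/2} \tag{8}
$$

is invariant.

In this region $t=(1+o(1))t_0$, $h=o(\delta)$ and $s/s_{\max}\le1-\zeta/2$. Thus $k\le2/\zeta$. Moreover,

$$
E\eta(\tau g)^2/\tau^2\le2k^2Q(t)/t^2=o(\delta),\qquad Q(t)\le E\eta'(\tau g)\le kQ(t).
$$

Since the density of $W$ is at most $p$, equations (6) and (7) give

$$
\rho-o(\delta)\le R\le\alpha-\zeta\delta/2.
$$

So $\tau^2$ contracts by a factor of at most $1-\zeta\delta/(2\alpha)$.

One step multiplies $t$ by $D/\sqrt{\alpha R}=1+O(\delta\sqrt L)$, and hence multiplies $Q(t)$ by $1+o(1)$. If $Q(t)\ge\delta L^{1/4}$, then $D>\alpha$ and $Q(t)$ decreases. If $Q(t)\le\delta L^{-1/4}$, then $D=\rho+o(\delta)<\sqrt{\alpha R}$ and $Q(t)$ increases. This proves that (8) is invariant.

Both $\tau_n$ and $s_n=t\tau_n/\lambda$ thus tend to zero. Letting $\zeta\downarrow0$ completes the proof of Theorem 1. ∎

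## 4. Approximate message passing with an anchor

Let $S_h(w)=\operatorname{sgn}(w)(|w|-h)_+$. The MCP estimator is the median of $0$, $kS_h(w)$ and $w$. We change only its last branch and define the *anchored estimator*

$$
\eta(w,\tilde x)=\operatorname{median}\big\{0,\ kS_h(w),\ (1-\theta)w+\theta\tilde x\big\}, \tag{9}
$$

where $k>1$ and $\theta\in[0,1]$. It is Lipschitz, and the guess does not move its threshold.

We compare it with all *first-order methods* in the sense of [17]. Such a method starts from $\boldsymbol y$ and $\tilde{\boldsymbol x}$ and takes a number of steps independent of $N$. Each step multiplies a stored vector by $A$ or $A^{\mathsf T}$, or applies a fixed Lipschitz function componentwise to stored vectors of equal length. The functions may depend on the law of the guess.

**Theorem 2.** *Let $\varepsilon=b\,\varepsilon_{\rm A}$ with $b$ fixed.*

1. *Let $b<1$ and $0<\kappa<1-b$. For small $\delta$, there is a schedule for (9), independent of the law of the guess, with the following properties for every guess of error at most $\varepsilon$. If $\Delta=0$, then*
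$$
\varepsilon^{(n)}\le(1-\kappa\delta/\alpha)^n\,\varepsilon.
$$
*If $\Delta>0$, then $\varepsilon^{(n)}\le\alpha\Delta/(\kappa\delta)$ at a finite $n$ determined by the schedule.*
2. *Let $b>1$ and $\Delta=0$. For small $\delta$, there is a guess of error $\varepsilon$ for which the limiting MSEs of all first-order methods have a common positive lower bound.*

### 4.1. Error of the anchored estimator

**Lemma 2.** *For every guess of error at most $\varepsilon$, the MSE of (9) at $w=x+\tau g$ is at most*

$$
\rho(1-\theta)^2\tau^2+\theta^2\varepsilon+\tau^2E[g^2;\tau|g|>h]
+\tfrac23\rho p\Big(\frac k{k-1}\Big)^3E(h+\tau g)_+^3. \tag{10}
$$

*This bound is nondecreasing in $\tau$.*

*Proof.* The estimator is the projection of $\ell=(1-\theta)w+\theta\tilde x$ onto the interval $I$ with endpoints $0$ and $kS_h(w)$. Therefore

$$
(\eta-x)^2\le(\ell-x)^2+\operatorname{dist}(x,I)^2.
$$

We use this when $x\ne0$. When $x=0$, we use $\eta^2\le\ell^2\,1\{\tau|g|>h\}$.

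We have $\ell-x=(1-\theta)\tau g+\theta(\tilde x-x)$, and in both cases the cross term has mean zero. This accounts for the first three terms of (10).

The distance to $I$ is at most $|x|$. For $x>0$, it vanishes unless $x<\frac k{k-1}(h-\tau g)$. Integrating $x^2$ against a density bounded by $\rho p$, and doubling for $x<0$, gives the last term. That term is nondecreasing in $\tau$ by convexity, and the others clearly are. ∎

Given an upper bound $\tau$ on the effective noise level, we choose

$$
h=t\tau,\qquad Q(t)=\delta/L^2,\qquad k=L,\qquad
\theta=\frac{\rho\tau^2}{\rho\tau^2+\varepsilon}. \tag{11}
$$

Then (10) is at most

$$
\tau^2\Big[\rho-\frac{\rho^2\tau^2}{\rho\tau^2+\varepsilon}+o(\delta)+(1+o(1))c\tau\Big],
$$

where the $o(\cdot)$ terms do not depend on $\tau$. Introduce the scaled variable $u$ by

$$
\tau=\tau_*u,\qquad \tau_*=\sqrt{\delta\varepsilon}/\rho=2\sqrt b\,\delta/c.
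$$

The bound becomes $\tau^2(\alpha-\delta\Gamma(u))$, where

$$
\Gamma(u)=1-o(1)-(2\sqrt b+o(1))u+\frac{u^2}{1+\delta u^2/\rho}.
$$

We only need the range $\tau^2\le2\varepsilon/\rho$, in which the last term is at least $u^2/3$. For every fixed $b>0$, there is thus a constant $u_1$ such that, in this range,

$$
\begin{gathered}
\Gamma(u)\to P_b(u):=1-2\sqrt b\,u+u^2\quad\text{uniformly on bounded sets},\\
\Gamma(u)\ge u^2/4\ge1\quad\text{for }u\ge u_1.
\end{gathered} \tag{12}
$$

### 4.2. Convergence

Since $\min P_b=1-b$, we have $\Gamma\ge\kappa$ throughout this range for small $\delta$. If $\Delta\ge\kappa\delta\varepsilon/\alpha$, the guess itself meets the required bound. Otherwise, define

$$
\alpha\bar\tau_0^2=\Delta+\varepsilon,\qquad
\alpha\bar\tau_{n+1}^2=\Delta+(\alpha-\kappa\delta)\bar\tau_n^2.
$$

The sequence $\bar\tau_n^2$ starts below $2\varepsilon/\rho$ and decreases to $\Delta/(\kappa\delta)$.

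At step $n$, use (11) with $\bar\tau_n$. Lemma 2 and induction give $\tau_n\le\bar\tau_n$, that is, $\varepsilon^{(n)}\le\alpha\bar\tau_n^2-\Delta$. This proves part 1.

### 4.3. Limit of first-order methods

For side information $z$, define $\Gamma_z$ by

$$
\mathcal M_z(\tau)=\tau^2\big(\alpha-\delta\Gamma_z(u)\big).
$$

If a guess of error at most $\varepsilon$ can be computed from $z$, Lemma 2 gives $\Gamma_z\ge\Gamma$. A Gaussian observation makes this asymptotically an equality.

Take $z=x+\sigma_0g'$, where $g'$ is another independent standard Gaussian variable and $\mathcal M(\sigma_0)=\varepsilon$. We call $\tilde x=E[x|z]$ the *Gaussian guess*. Lemma 1 gives $\sigma_0^2=(1+o(1))\varepsilon/\rho$.

Put $\vartheta=\tau^2/(\tau^2+\sigma_0^2)$. The observations $z$ and $x+\tau g$ are together equivalent to one observation with noise level $\tau\sqrt{1-\vartheta}\le\sigma_0$. Hence

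$$
\delta\Gamma_z(u)=\delta+\rho\vartheta-(1-\vartheta)f\big(\tau\sqrt{1-\vartheta}\big).
$$

By Lemma 1,

$$
\begin{gathered}
\Gamma_z\to P_b\quad\text{uniformly on compact subsets of }(0,\infty),\\
\Gamma_z(u)\le1+2u^2\quad\text{for all }u>0.
\end{gathered} \tag{13}
$$

For the linear model with $\Delta>0$, the lower bound of [17] states the following. The limiting MSE of any first-order method with i.i.d. side information $z$ is at least $\inf_n\mathcal M_z(\tau_n)$, where

$$
\tau_0=\infty,\qquad \alpha\tau_{n+1}^2=\Delta+\mathcal M_z(\tau_n).
$$

If $b>1$, then $P_b(\sqrt b)<0$. So (13) gives $\mathcal M_z(\tau)>\alpha\tau^2$ at $\tau=\tau_*\sqrt b$, and the recursion never falls below this value. Replacing $z$ by its function $\tilde x$ can only increase $\mathcal M_z$. The limiting MSE is therefore at least $\alpha b\tau_*^2$ for every $\Delta>0$.

On the event $\|A\|\le3$, whose probability tends to one, a fixed first-order method is Lipschitz in $\boldsymbol y$ uniformly in $N$. Letting $\Delta\downarrow0$ proves the same bound at $\Delta=0$. This completes the proof of Theorem 2. ∎

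## 5. Stability against noise and arbitrary estimators

Without noise, exhaustive search needs no guess at all. A limit for arbitrary estimators must therefore involve stability. Our benchmark is least squares on the true support, whose limiting MSE is $\rho\Delta/\delta$.

For $K>1$, let $\varepsilon_K$ be the supremum of those $\varepsilon$ with the following property: for every guess of error at most $\varepsilon$ and every $\Delta>0$, some estimator based on $(A,\boldsymbol y,\tilde{\boldsymbol x})$ satisfies

$$
\limsup_{N\to\infty}\mathrm{MSE}\le K\rho\Delta/\delta. \tag{14}
$$

The estimator may know $\Delta$ and the law of the guess. Its running time is unrestricted.

For $b,\nu,u>0$, define

$$
F_{b,\nu}(u)=\log u-2\sqrt b\,u+\frac{u^2}2+\frac\nu{2u^2},
$$

$$
\mathcal K(b)=\sup\{u^2/\nu:\ \nu>0,\ u\text{ minimizes }F_{b,\nu}\},\qquad
B(K)=\sup\{b:\mathcal K(b)\le K\}.
$$

**Theorem 3.** *For every fixed $K>1$,*

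$$
\varepsilon_K=(B(K)+o(1))\,\varepsilon_{\rm A}.
$$

*Moreover, $B(K)=1-1/K$ for $1<K\le9$, and $B(K)\sim\frac14\log K$ as $K\to\infty$.*

Theorem 2, with $1/K<\kappa<1-b$, shows that anchored AMP satisfies (14) whenever $b<1-1/K$. For $K\le9$, unlimited computation thus gives no advantage over it to leading order.

### 5.1. The scalar variational problem

Stationary points of $F_{b,\nu}$ satisfy $u^2P_b(u)=\nu$. The derivative of the left side is $2u(1-3\sqrt b\,u+2u^2)$. For $b\le8/9$, the left side is therefore strictly increasing, and every $u$ is the unique minimizer for one $\nu$. Thus

$$
\mathcal K(b)=1/\min P_b=1/(1-b)\qquad(b\le8/9).
$$

For general $b$, the minimizers tend to zero as $\nu\to0$. Since $P_b<1$ near zero, $\mathcal K(b)>1$.

A minimizer with $u^2>\nu$ has $\sqrt\nu<u<2\sqrt b$. The inequality $F_{b,\nu}(u)\le F_{b,\nu}(\sqrt\nu)$ then gives $\log(u^2/\nu)\le4b+1$.

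Conversely, take $\nu=e^{-4(1-\zeta)b}$ with $\zeta\in(0,1)$. On $u\le b^{-1/2}$ we have $F_{b,\nu}(u)\ge\frac12\log\nu-2$, which exceeds $F_{b,\nu}(2\sqrt b)$ for large $b$. Hence $\mathcal K(b)\ge1/(b\nu)$, and so $\log\mathcal K(b)\sim4b$.

Finally, $\mathcal K$ is strictly increasing. Along a maximizing sequence, $P_b(u)=\nu/u^2$ stays in a compact subset of $(0,1)$. So $u$ and $\nu$ stay in compact subsets of $(0,\infty)$, and the supremum is attained at some $(\nu,u)$. Increasing $b$ adds a strictly decreasing function to $F_{b,\nu}$ and destroys the stationarity of $u$. Every new minimizer therefore exceeds $u$.

The stated properties of $B$ follow.

### 5.2. Replica formula with side information

Let the pairs $(x_i^0,z_i)$ be i.i.d. and independent of $(A,\boldsymbol\xi)$, with mutual information $I(x;z)<\infty$. For $\Delta>0$, put

$$
i_z(\gamma)=I(x;\sqrt\gamma\,x+g\mid z),\qquad
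\Phi(\tau)=\frac\alpha2\Big[\frac\Delta{\alpha\tau^2}-1-\log\frac\Delta{\alpha\tau^2}\Big],
$$

and let $\mathcal F_z(\tau)=i_z(\tau^{-2})+\Phi(\tau)$. The identity $2i_z'(\tau^{-2})=\mathcal M_z(\tau)$ [20] gives

$$
\tau\mathcal F_z'(\tau)=\alpha-\frac{\Delta+\mathcal M_z(\tau)}{\tau^2}. \tag{15}
$$

**Lemma 3.** *Let $\tau_-$ and $\tau_+$ be the smallest and largest minimizers of $\mathcal F_z$. As $N\to\infty$, every limit point of the minimum MSE given $(A,\boldsymbol y,\boldsymbol z)$ lies in $[\alpha\tau_-^2-\Delta,\ \alpha\tau_+^2-\Delta]$.*

*Proof.* We first establish

$$
N^{-1}I(\boldsymbol x^0;\boldsymbol y\mid A,\boldsymbol z)\to\min_\tau\mathcal F_z(\tau). \tag{16}
$$

Without side information, this is the theorem of Barbier et al. [18] for the linear model; see also [21]. It holds for every nondegenerate i.i.d. prior with finite third moment.

Suppose that $z\in\{1,\dots,q\}$. Apply that theorem to $x'=x+\Lambda z$, whose measurements are $\boldsymbol y'=\boldsymbol y+\Lambda A\boldsymbol z$. The chain rule gives

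$$
I(\boldsymbol x';\boldsymbol y'\mid A)=I(\boldsymbol z;\boldsymbol y'\mid A)+I(\boldsymbol x^0;\boldsymbol y\mid A,\boldsymbol z).
$$

With probability tending to one, $\|\boldsymbol y\|^2\le CN$. If $\boldsymbol z'$ differs from $\boldsymbol z$ in at least $\zeta N$ places, the lower tail of the chi-squared law gives

$$
P\big(\Lambda^2\|A(\boldsymbol z'-\boldsymbol z)\|^2\le4CN\big)\le\big(C'/(\zeta\Lambda^2)\big)^{M/2}.
$$

For large $\Lambda$, a union bound over the $q^N$ candidates shows that minimizing $\|\boldsymbol y'-\Lambda A\boldsymbol z'\|$ makes at most $\zeta N$ errors. By Fano's inequality, $N^{-1}I(\boldsymbol z;\boldsymbol y'\mid A)$ approaches the entropy $H(z)$ as $N\to\infty$ and then $\Lambda\to\infty$.

The scalar information $I(x';x'+\tau g)$ likewise approaches $H(z)+i_z(\tau^{-2})$, uniformly for bounded $\tau$. Large $\tau$ is irrelevant because $\Phi(\tau)\to\infty$. This proves (16) for finite-valued $z$.

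For general $z$, take a finite quantization $\bar z$. Replacing $z$ by $\bar z$ changes each side of (16) by at most $I(x;z)-I(x;\bar z)$. This can be made arbitrarily small, so (16) holds in general.

Now add an observation $\boldsymbol v=\sqrt\gamma\,\boldsymbol x^0+\boldsymbol g$, and let $m_N(\gamma)$ be the resulting minimum MSE. The function

$$
G_N(\gamma)=N^{-1}I(\boldsymbol x^0;\boldsymbol y,\boldsymbol v\mid A,\boldsymbol z)
$$

is concave with derivative $m_N(\gamma)/2$ [20]. Hence

$$
m_N(0)\ge\frac{2(G_N(\gamma)-G_N(0))}\gamma\ge m_N(\gamma). \tag{17}
$$

By (16), $G_N(\gamma)$ tends to $\min_\tau[i_z(\gamma+\tau^{-2})+\Phi(\tau)]$. Let $\tau(\gamma)$ be a minimizer. The limit of the middle term in (17) lies between $2i_z'(\gamma+\tau(\gamma)^{-2})$ and $\mathcal M_z(\tau_+)$. As $\gamma\to0$, the points $\tau(\gamma)$ accumulate only at minimizers of $\mathcal F_z$. With (15), this proves the lower bound. It also proves the upper bound for $m_N(\gamma)$ at every $\gamma>0$.

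It remains to remove $\boldsymbol v$. Use only $\alpha'N$ rows, with $\alpha'<\alpha$, and project the posterior mean onto the ball of radius $\sqrt N$. This ball contains $\boldsymbol x^0$ except with exponentially small probability. Form a list of estimates by substituting $\lceil e^{2\gamma N}\rceil$ independent standard Gaussian vectors for $\boldsymbol v$.

Given $\boldsymbol x^0$, the density of $\boldsymbol v$ relative to the standard Gaussian law is at most $e^{\gamma N}$ with probability tending to one. Rejection sampling would therefore select from the list a vector whose conditional law approaches that of $\boldsymbol v$ in total variation. So the best estimate on the list has asymptotic MSE at most that obtained with $\boldsymbol v$.

Select the estimate with the smallest residual on the unused rows. For each candidate, the mean squared residual equals $\Delta$ plus its squared error per component, multiplied by a normalized chi-squared variable. For small $\gamma$, all these variables are within $O(\sqrt{\gamma/(\alpha-\alpha')})$ of one, with probability tending to one. The loss from selection therefore vanishes as $\gamma\to0$. Letting $\alpha'\uparrow\alpha$ proves the upper bound. ∎

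### 5.3. Proof of Theorem 3

Set $\varepsilon=b\varepsilon_{\rm A}$ and $\Delta=\nu\delta\tau_*^2$. Equation (15) becomes

$$
\frac u\delta\frac{d\mathcal F_z}{du}=\Gamma_z(u)-\frac\nu{u^2}, \tag{18}
$$

whereas $uF_{b,\nu}'(u)=P_b(u)-\nu/u^2$. Also,

$$
\frac{\alpha\tau^2-\Delta}{\rho\Delta/\delta}=\frac\alpha\rho\,\frac{u^2}\nu-\frac\delta\rho. \tag{19}
$$

If $\Delta\le\varepsilon$, every stationary point has $\alpha\tau^2\le\Delta+\varepsilon$, and so lies in the range of (12).

**Upper bound.** Let $b>B(K)$. Some minimizer of some $F_{b,\nu}$ has $u^2/\nu>K$. Increasing $\nu$ adds a strictly decreasing function of $u$. After a small increase, all minimizers therefore have $u^2/\nu>K$.

Use this $\nu$ and the Gaussian guess. By (12), (13) and (18), the minimizers of $\mathcal F_z$ stay in a compact interval of positive $u$. They accumulate only at minimizers of $F_{b,\nu}$. Lemma 3 and (19) show that (14) fails for small $\delta$.

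**Lower bound.** Let $b<B(K)$, so that $\mathcal K(b)<K$. It suffices to treat finite-valued guesses $z=\tilde x$, since rounding increases the error arbitrarily little and $b$ can be increased slightly.

Suppose that (14) fails along a sequence $\delta\to0$, for some guesses and noise levels. Then $\Delta<\varepsilon$, since the guess itself has error at most $\varepsilon$. Lemma 3 gives minimizers $u_\delta$ with

$$
\Gamma(u_\delta)\le\Gamma_z(u_\delta)=\frac{\nu_\delta}{u_\delta^2}\le\frac\alpha{\rho K}.
$$

The right side tends to $1/K<1$. By (12), $u_\delta$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence along which $u_\delta\to u$ and $\nu_\delta\to\nu\le u^2/K$.

For $u'<u$, integrate (18) from $u'$ to $u_\delta$. Minimality and $\Gamma_z\ge\Gamma$ give, in the limit,

$$
F_{b,\nu}(u)\le F_{b,\nu}(u')\qquad(0<u'<u).
$$

This excludes $\nu=0$, because $F_{b,0}(u')\to-\infty$ as $u'\to0$. It also shows that $F_{b,\nu}$ has a minimizer at least as large as $u$. Hence $\mathcal K(b)\ge u^2/\nu\ge K$, a contradiction. ∎

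## 6. Comment on general measurement matrices

Spatial coupling permits reconstruction from an uninformative start at any $\alpha>\rho$ [11]. One might therefore hope to remove the shrinkage by designing the matrix. Under the noise requirement (14), this can gain at most logarithmic factors.

**Theorem 4.** *Let $A$ be any sequence of matrices with $M/N\to\rho+\delta$ and $\|A\|\le C_0$, independent of the signal, guess and noise. Define $\varepsilon_K$ by (14). There are $C,\delta_0>0$, depending only on $\rho$, $K$ and $C_0$, such that $\varepsilon_K\le C\delta/L$ for $\delta<\delta_0$.*

We hide some of the smallest components and compare their entropy with the information in the measurements. This device is familiar from lower bounds for support recovery [22].

*Proof.* Suppose that (14) can be met for all guesses of error at most $\varepsilon=C\delta/L$. Take $\Delta=\delta^4/L$ and $\sigma^2=\varepsilon/(2\rho)$. On the support $S$, write $x_i^0=\mu_i+\sigma g_i$, with independent $\mu_i\sim\mathcal N(0,1-\sigma^2)$. We omit terms that vanish as $N\to\infty$.

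*First guess.* Use $\mu_i$ on $S$ and zero elsewhere. The error is $\varepsilon/2$, and the posterior is Gaussian with covariance $\sigma^2\Delta(\Delta I+\sigma^2A_S^{\mathsf T}A_S)^{-1}$. Thus (14) implies

$$
N^{-1}E\operatorname{tr}(\Delta I+\sigma^2A_S^{\mathsf T}A_S)^{-1}\le\frac{2K\rho^2}{\delta\varepsilon}. \tag{20}
$$

By eigenvalue interlacing, this remains true with $S$ replaced by any subset.

*Second guess.* Independently hide each component with $0<|x_i^0|\le r$ with probability $1/2$. Choose $r$, of order $\delta$, so that the hidden fraction is $3\delta$. Let $T$ be the unhidden part of $S$, and use $\mu_i$ on $T$ and zero elsewhere. The error is at most $\varepsilon/2+O(\delta^3)\le\varepsilon$.

Let $\boldsymbol x^{\rm h}$ be the hidden part of the signal, and put

$$
\mathcal I=N^{-1}I(\boldsymbol x^{\rm h};\boldsymbol y\mid A,\tilde{\boldsymbol x}).
$$

By (14), some estimate has MSE $O(\delta^3/L)$. Declare $i\notin T$ hidden when its estimate exceeds $rL^{-1/4}$ in magnitude. A mistake requires either an estimation error of at least $rL^{-1/4}$, or a hidden component of magnitude at most $2rL^{-1/4}$. The average probability of a mistake is therefore $O(\delta L^{-1/4})$.

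Given the guess, the hidden set has entropy $(3+o(1))\delta L$ per component. Fano's inequality gives

$$
\mathcal I\ge(3-o(1))\,\delta L. \tag{21}
$$

For an upper bound, condition on $(A,\tilde{\boldsymbol x})$ and write

$$
\boldsymbol y-A\tilde{\boldsymbol x}=A\boldsymbol x^{\rm h}+\boldsymbol n,\qquad
\boldsymbol n=A_T(\boldsymbol x_T^0-\boldsymbol\mu_T)+\sqrt\Delta\,\boldsymbol\xi.
$$

The vector $A\boldsymbol x^{\rm h}$ is centred and independent of $\boldsymbol n$. Its covariance is at most $\chi I$, with $\chi=O(\delta^3)$. Let $\Sigma=\Delta I+\sigma^2A_TA_T^{\mathsf T}$. Bounding the mutual information by the mean relative entropy to $\mathcal N(0,\Sigma+\chi I)$ gives

$$
N\mathcal I\le E\Big[\mathrm{KL}\big(P_{\boldsymbol n}\,\|\,\mathcal N(0,\Sigma)\big)
+\tfrac12\log\det(I+\chi\Sigma^{-1})+\tfrac\chi2\operatorname{tr}(\Sigma+\chi I)^{-1}\Big]. \tag{22}
$$

Here we dropped a nonpositive quadratic form in $\boldsymbol n$.

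Let $\pi_i\le1/2$ be the probability that $i\in S$ is hidden, given $\mu_i$. For $i\in T$, the conditional density of $x_i^0$ relative to $\mathcal N(\mu_i,\sigma^2)$ is at most $(1-\pi_i)^{-1}$. By data processing, the first term of (22) contributes at most $2E\sum_{i\in S}\pi_i=6\delta N$.

The matrix $\Sigma$ has $(M-|T|)_+$ eigenvalues equal to $\Delta$ for dimensional reasons. Their expected number is $4\delta N$, and each contributes at most $\frac12(1+o(1))L$ to (22).

Every remaining eigenvalue $\ell$ is also an eigenvalue of $\Delta I+\sigma^2A_T^{\mathsf T}A_T$, and contributes at most $\chi/\ell$. Using (20), we obtain

$$
\mathcal I\le(2+o(1))\,\delta L+C_1\delta^2/\varepsilon,
$$

where $C_1$ depends only on $\rho$, $K$ and $C_0$. For $C>2C_1$, this contradicts (21). ∎

## 7. Summary and discussion

We have determined the largest basin of attraction for Bernoulli–Gaussian signals and Gaussian measurements as the rate approaches the density. Within the AMP of [5], a penalty without shrinkage does not exist, and MCP with fixed parameters is already optimal to leading order. Anchoring the estimator to the guess enlarges the basin from order $\delta^2/L^3$ to order $\delta/L^3$. No first-order method improves its constant. At a noise sensitivity within a fixed factor of the oracle value, no estimator improves its order.

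These results have three restrictions:

- They are asymptotic in $\delta$, and the logarithmic corrections may be substantial at moderate rates.
- The guess must be independent of the matrix. An earlier iterate computed from the same measurements cannot serve as the anchor, so the threshold for an uninformative start is unchanged.
- For $K>9$, we do not claim that the optimum can be reached efficiently. Once $B(K)>1$, Theorem 2 rules out first-order methods.

It remains open whether a designed matrix can use the factor $L^2$ between Theorems 3 and 4.
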